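# How Many Training Points Does One Smoothed Sample Need? A Nonparametric View of Data Augmentation for GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative adversarial network learns a smooth density at a faster rate when it is fed a smoothed empirical measure. In training, the smoothing is done on the fly: a few random training points are read and turned into one new point, as in instance noise or mixup. We determine, up to logarithmic factors, the best rate any such scheme can achieve as a function of the number of points it reads. The results cover the total variation and Wasserstein metrics and the adversarial metrics between them. Mini-batches of size $o(\log n)$ cannot improve on the exponent of Gaussian instance noise, however smooth the density is. At size $C\log n$ the exponent jumps to a new value, which tends to $1/2$ as the smoothness grows. The rate then improves as an explicit power of the batch size. For $\alpha$-smooth densities in dimension $d$, it reaches the unrestricted minimax rate at batch size $n^{d/(2\alpha+d)}$.

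**Keywords:** Generative adversarial networks, density estimation, instance noise, data augmentation, saturation, minimax lower bound.

## 1. Introduction

A generative adversarial network (GAN; Goodfellow et al., 2014) fits a distribution by playing a generator class $\mu_G$ against a discriminator class $\mathcal F_D$. Given an estimate $\tilde\nu_n$ built from $n$ independent draws from a target $\nu$, it solves

$$
\tilde\mu_n\in\arg\min_{\mu\in\mu_G}d_{\mathcal F_D}(\mu,\tilde\nu_n),\qquad d_{\mathcal F_D}(\mu,\nu):=\sup_{f\in\mathcal F_D}\int f\,d(\mu-\nu).\tag{1.1}
$$

Liang (2017) proposed taking $\tilde\nu_n$ to be a smoothed version of the empirical measure $\hat\nu_n$. If the density has smoothness $\alpha$ and the discriminators have smoothness $\beta<d/2$, the minimax rate is $n^{-(\alpha+\beta)/(2\alpha+d)}$, and a suitably smoothed measure attains it (Liang, 2017, 2021; Singh et al., 2018; see also Niles-Weed and Berthet, 2022).

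Stochastic training needs samples from $\tilde\nu_n$. For this purpose Liang (2017, Section 2.3) suggests a kernel estimate, which is as cheap to sample as the data: pick a training point and add noise. This is a form of *instance noise* (Sønderby et al., 2017). However, the measures that attain the minimax rate use signed kernels, and a nonnegative kernel can exploit only two derivatives (Korovkin, 1960; Devroye and Györfi, 1985).

A sampler can do more if it reads several points. Mixup (Zhang et al., 2018) combines two, and a general augmentation rule may use a whole mini-batch. This paper asks: *how many training points must be read, per smoothed sample, to achieve a given rate?*

Earlier work treats the two extremes. The kernel results above concern one point. At the other extreme, a pilot estimate from the whole training set can remove the two-derivative barrier while preserving positivity. This can be done by varying the bandwidth (Abramson, 1982), reweighting the data (Jones, Linton and Nielsen, 1995; Hall and Turlach, 1999), or moving the data (Choi and Hall, 1999; Epstein et al., 2025). Our measure of cost is that of Bernoulli factories (Keane and O'Brien, 1994) and sampling correctors (Canonne, Gouleakis and Rubinfeld, 2018). We know of no earlier result relating this cost to the statistical rate.

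### 1.1 Contributions

We state the results here for the Wasserstein-1 metric, with $d\ge3$ and $\alpha>1$.

**The rate as a function of the batch size.** Among all rules that turn a random mini-batch of size $k$ into one point, the best worst-case risk is

$$
\begin{cases}
n^{-\frac{2}{d+2}+o(1)}, & k=o(\log n),\\[3pt]
\big(n^{2(d+\alpha+1)}\,k^{(d-2)(\alpha-1)}\big)^{-\frac1{d^2+4d+4\alpha}}, & C_0\log n\le k\le n^{\frac d{2\alpha+d}},\\[3pt]
n^{-\frac{\alpha+1}{2\alpha+d}}, & k\ge n^{\frac d{2\alpha+d}}.
\end{cases}
$$

The last two lines hold up to powers of $\log n$. For example, take $d=\alpha=10$. The empirical measure has exponent $3/30$, instance noise has $5/30$, logarithmic batches have $7/30$, and the minimax exponent $11/30$ requires batches of size $n^{1/3-o(1)}$.

**An optimal sampler.** The upper bound is attained by choosing between two training points, with probabilities computed from the rest of the batch, and adding Gaussian noise.

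**Lower bounds for every sampler.** The lower bounds allow nonlinear rules, adaptive stopping and unlimited computation. The rate is governed by the *expected* number of points read, while the threshold at $\log n$ concerns the *maximum* number.

### 1.2 Preliminaries

We work on $\Omega=[0,1]^d$ with periodic boundary, and $|u|$ denotes the distance from $u$ to $0$. The Hölder norm $\|f\|_{C^a}$ is the sum of the sup norms of the derivatives of order less than $a$ and the Hölder seminorms, of exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. For $a=0$ it is the sup norm. Fix $L>1$ and let

$$
\mathcal F_R=\{\nu:\ p=d\nu/dx\text{ satisfies }\|p\|_{C^\alpha}\le L\text{ and }p\ge1/L\}.
$$

The class $\mathcal F_D$ consists of the smooth functions in the unit ball of either $C^\beta$ or the Sobolev space $W^{\beta,2}$, where $0\le\beta\le1$. All results hold for both choices. Up to constants, $C^0$ gives total variation and $C^1$ gives the Wasserstein-1 metric. We assume

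$$
s:=\alpha+\beta>2,\qquad \gamma:=d/2-\beta>0.
$$

In the remaining cases, instance noise or the empirical measure is already minimax up to logarithms.

**Definition 1 (Sampler).** Let $1\le k\le n$ and $0\le\lambda\le k-1$. A *$(k,\lambda)$-sampler* is a randomized rule that reads the training points one at a time in a uniformly random order, stops after $\tau$ of them, and outputs a point $Z\in\Omega$. It must satisfy $1\le\tau\le k$ always, and $\mathbb E_\nu\tau\le1+\lambda$ for all $\nu\in\mathcal F_R$. Its *smoothed empirical measure* $\tilde\nu_n$ is the law of $Z$ given the training set. Put

$$
R_n(k,\lambda)=\inf_{(k,\lambda)\text{-samplers}}\ \sup_{\nu\in\mathcal F_R}\mathbb E\,d_{\mathcal F_D}(\tilde\nu_n,\nu).
$$

The rule may depend on $n$ and on the class parameters. Instance noise is a $(1,0)$-sampler, mixup is a $(2,1)$-sampler, and any rule applied to a mini-batch of size $k$ is a $(k,k-1)$-sampler. Sampling with replacement is included, since the rule can simulate repetitions.

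Constants $c,C,C_0,\dots$ depend only on $d,\alpha,\beta,L$, and $n$ is assumed larger than such a constant. The degree of a trigonometric polynomial is its largest degree in any one variable.

## 2. A nonparametric view of data augmentation

Set $\lambda_-=n^{-1/(2+\gamma)}$ and $\lambda_+=n^{d/(2\alpha+d)}$. The rate is the following continuous function of $\lambda$:

$$
r_n(\lambda)=\begin{cases}
n^{-\frac1{2+\gamma}}, & \lambda\le\lambda_-,\\[3pt]
\big(n^{d+s}\lambda^{\gamma(s-2)}\big)^{-\frac1{2(d+s)+\gamma(d+2)}}, & \lambda_-\le\lambda\le\lambda_+,\\[3pt]
n^{-\frac{s}{2\alpha+d}}, & \lambda\ge\lambda_+.
\end{cases}
$$

### 2.1 Upper bound: reweighting before adding noise

**Theorem 2.1 (Upper bound).** There is a constant $C_0$ such that, for $C_0\log n\le k\le n$ and $0\le\lambda\le k-1$,

$$
R_n(k,\lambda)\le C\,r_n(\lambda)\,(\log n)^{\max(1,\,s-2)}.
$$

For $\lambda\le\lambda_-$ the bound is attained by Gaussian instance noise, and so holds for every $k\ge1$.

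**Remark 2.1.** The rate can be read as follows. Noise of scale $h$ leaves a stochastic error $h^{-\gamma}n^{-1/2}$ and damps features of scale $\rho\ge h$ by a fraction $h^2/\rho^2$. A sampler sees such a feature when a second point falls within distance $\rho$ of the first, which has probability about $\lambda\rho^d$. It can therefore undo the damping down to the scale where $\lambda\rho^d=h^2/\rho^2$. The finer features leave a bias $h^2\rho^{s-2}$, and balancing the two errors gives $r_n(\lambda)$.

Reducing bias by weights is the idea of Jones, Linton and Nielsen (1995) and Hall and Turlach (1999). The difficulty here is that the weights involve $1/p$, and a small batch determines $p$ poorly. We use a bounded estimate of $1/p$ with very small bias, obtained from a Neumann series with hyperbolic truncation. Similar expansions appear in the higher-order influence functions of Robins et al. (2008).

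### 2.2 Minimax lower bound

**Theorem 2.2 (Lower bound).** For all $1\le k\le n$ and $0\le\lambda\le k-1$,

$$
R_n(k,\lambda)\ge c\,r_n(\lambda)/\log^2n.
$$

**Remark 2.2.** The proof studies where the points that were read lie relative to the output. Small bias forces them to look, on average, like one point located at the output plus a flat background of mass at most $\lambda$. Positivity then confines that one point to a distance that can be far below the scale at which the bias was tested. A discriminator built from the training set detects such near-copies. The two estimates involved follow the pattern of tracing arguments in differential privacy (Dwork et al., 2015; Cai, Wang and Zhang, 2023). The dependence on $\lambda$ comes from the positivity step, which links them at two different scales.

## 3. How well mini-batches smooth the data

### 3.1 Small batches do not improve on instance noise

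Theorem 2.1 requires that the sampler be allowed to read $C_0\log n$ points, at least occasionally. This order cannot be reduced.

**Theorem 3.1 (Saturation).** For $1\le k\le\log n$,

$$
R_n(k,k-1)\ge\frac{c\,n^{-1/(2+\gamma)}}{C^k+\sqrt{\log n}}.
$$

**Remark 3.1.** In particular, no way of combining a fixed number of training points has a better exponent than Gaussian noise. By contrast, Theorem 2.1 with $\lambda=1/\log n$ gives a sampler that reads $1+o(1)$ points on average and has exponent

$$
\Big(2+\gamma\,\frac{d+2}{d+s}\Big)^{-1}>\frac1{2+\gamma}.
$$

### 3.2 Error rates for GANs

Let $\mathcal R_n(k)$ be the best excess loss that batches of size $k$ can guarantee for the GAN (1.1):

$$
\mathcal R_n(k)=\inf_{(k,k-1)\text{-samplers}}\ \sup_{\mu_G}\ \sup_{\nu\in\mathcal F_R}\Big\{\mathbb E\,d_{\mathcal F_D}(\tilde\mu_n,\nu)-\inf_{\mu\in\mu_G}d_{\mathcal F_D}(\mu,\nu)\Big\}.
$$

Here $\mu_G$ ranges over the generator classes with finite approximation error for which (1.1) has a measurable solution.

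**Corollary 3.1.** If $k=o(\log n)$, then $\mathcal R_n(k)=n^{-1/(2+\gamma)+o(1)}$. If $C_0\log n\le k\le n$, then $\mathcal R_n(k)=r_n(k)$ up to powers of $\log n$. In particular, the minimax exponent is attained if and only if $k\ge n^{d/(2\alpha+d)-o(1)}$.

**Remark 3.2.** The lower bounds concern the smoothing supplied by the sampler. They do not cover preprocessing of the training set or signed weights in the loss, and a particular generator class may add regularization of its own. We leave open the exact logarithmic factors, the transition within $k\asymp\log n$, and the case $\beta>1$.

## 4. Technical Proofs

We first parametrize the rate. As $\rho$ decreases from $1$ to $n^{-1/(2\alpha+d)}$, define $h$ by $h^{2+\gamma}=\rho^{2-s}n^{-1/2}$. Since $2\alpha+d=2(s+\gamma)$, the quantity $h^2\rho^{-d-2}$ increases from $\lambda_-$ to $\lambda_+$. Hence for each $\lambda\in[\lambda_-,\lambda_+]$ there are $h,\rho$ with

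$$
\lambda=h^2\rho^{-d-2},\qquad r_n(\lambda)=h^2\rho^{s-2}=h^{-\gamma}n^{-1/2},\qquad n^{-1/(d+2)}\le h\le\rho\le1.\tag{4.1}
$$

When discussing one run of a sampler, we write $X_1,X_2,\dots,X_n$ for the training points in their random order. They are i.i.d. with law $\nu$.

### Proof of Theorem 2.1

The theorem follows from the next lemma.

**Lemma 4.1.** There is a constant $c_1>0$ with the following property. Let $n^{-1/d}\le h\le1$ and let $J\ge0$ be an integer. Suppose that either $J=0$, or $k\ge C_0\log n$ and

$$
h^24^J\big(1+2^{Jd}\lambda^{-1}\log^2n\big)\le c_1.\tag{4.2}
$$

Then some $(k,\lambda)$-sampler has risk at most $C\big(h^22^{-J(s-2)}+h^{-\gamma}n^{-1/2}\log n\big)$ on $\mathcal F_R$.

To deduce the theorem for $\lambda\in[\lambda_-,\lambda_+]$, take $h,\rho$ from (4.1) and the largest $J$ with $2^J\le\max\{1,(\rho\log n)^{-1}\}$. If $J\ge1$, the left side of (4.2) is at most $\log^{-2}n+\log^{-d}n$. Since $2^{-J}\le2\rho\log n$, the claimed bound follows. For $\lambda$ outside this interval, use the sampler for the nearest endpoint. At $\lambda_-$ we have $J=0$, and the sampler below reads only one point.

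*Proof of Lemma 4.1.*

**Step 1: analytic facts.** Let $\mathcal N=\{f:\|f\|_2\le1,\ \|f(\cdot+u)-f\|_2\le|u|^\beta\text{ for all }u\}$, and put $\|g\|_\star=\sup_{f\in\mathcal N}\int fg$. Both choices of $\mathcal F_D$ lie in $C\mathcal N$, so it suffices to bound the error in $\|\cdot\|_\star$. Convolution with a probability measure contracts this norm, and

$$
\Big|\int g\Big|\le\|g\|_\star\le\|g\|_2,\qquad\|fg\|_\star\le C\|f\|_{C^\beta}\|g\|_\star.\tag{4.3}
$$

Parseval's identity, applied to shifts of length $2^{-j-1}$ along the axes, gives

$$
\|g\|_\star\le C2^{-j\beta}\|g\|_2\quad\text{if the spectrum of $g$ lies in }\{2^{j-2}\le|\xi|\le2^j\}.\tag{4.4}
$$

Fix a smooth even function $\varphi:\mathbb R^d\to[0,1]$ equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $S_t$ and $H$ be the Fourier multipliers $\varphi(2^{-t}\xi)$ and $e^{-h^2|\xi|^2}$. Thus $H$ adds Gaussian noise modulo $1$. Put

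$$
\Delta_t=S_t-S_{t-1},\qquad A_j=(H^{-1}-I)\Delta_j\quad(1\le j\le J),\qquad\Psi_t(u)=1+2^{td}(1+2^t|u|)^{-d-1}.
$$

We take $c_1\le1$, so $2^Jh\le1$ and $2^{Jd}\le n$. By Poisson summation, the kernels of $S_t$ and $\Delta_t$ are bounded in absolute value by $C\Psi_t$, and that of $A_j$ by $Ch^24^j\Psi_j$.

For $\nu\in\mathcal F_R$ we have the standard estimates $\|p-S_tp\|_\infty\le C2^{-t\alpha}$ and $\|p-S_tp\|_{C^\beta}\le C2^{-t(\alpha-\beta)}$. With (4.4) and $s>2$, they give

$$
\|A_jp\|_\star\le Ch^22^{-j(s-2)},\qquad
\Big\|H\Big(p+\sum_{j=1}^JA_jp\Big)-p\Big\|_\star=\Big\|\sum_{j>J}(I-H)\Delta_jp\Big\|_\star\le Ch^22^{-J(s-2)}.\tag{4.5}
$$

**Step 2: the sampler.** If $J=0$, output $X_1$ plus noise. Then $\tilde\nu_n=H\hat\nu_n$, and the lemma follows from (4.5) and the last display of Step 5 with $U=0$. Assume from now on that $J\ge1$.

Let $n_0=\lceil C_3\log n\rceil$ and let $t_0\ge1$ be an integer. The constants $C_3$ and $t_0$ are fixed in Step 3. Put

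$$
G=n_0+2J+2\le C\log n,\qquad m=\max\{1,\lfloor\lambda/G\rfloor\},\qquad\eta=\min\{1,\lambda/G\}.
$$

A *full batch* consists of two candidates $X_1,X_2$, then $n_0$ pilot points, then $2J+1$ groups of $m$ points. Let $\hat\nu^{(0)},\dots,\hat\nu^{(2J)}$ be the empirical measures of the groups.

Let $\hat p$ be the result of applying $S_{t_0}$ to the empirical measure of the pilot points. Set $v=1/\hat p$ if $\hat p\ge1/(2L)$ and $\|\hat p\|_{C^\beta}\le2L$, and set $v=1$ otherwise. In both cases $\|v\|_{C^\beta}\le C$. For a probability measure $\mu$, define

$$
D_{t_0}[\mu]=1-v\,S_{t_0}\mu,\qquad D_t[\mu]=-v\,\Delta_t\mu\quad(t>t_0).
$$

A *word* is a sequence $\omega=(t_1,\dots,t_\ell)$ of integers $t_i\ge t_0$, possibly empty. Its weight is $|\omega|=\sum_it_i$. With $T_j=(1+1/d)(J-j)\le2J$, define the random function

$$
W=\sum_{j=1}^J\big(A_j\hat\nu^{(0)}\big)\;v\sum_{|\omega|\le T_j}\ \prod_{i=1}^\ell D_{t_i}[\hat\nu^{(i)}].
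$$

The sampler works as follows.

1. With probability $1-\eta$, read only $X_1$ and select it.
2. Otherwise read a full batch. Select $X_1$ with probability $\frac12+\frac{W(X_1)-W(X_2)}{2\eta}$, clipped to $[0,1]$, and select $X_2$ with the remaining probability.
3. Output the selected point plus the noise $H$.

We have $\mathbb E\tau\le1+\eta Gm\le1+\lambda$. Also $\tau\le1+\max(G,\lambda)\le k$ if $C_0$ is large enough.

**Step 3: the size of $W$.** Put $\bar m=\max\{1,m/\log n\}$ and $b_t=\max\{1,2^{td}/\bar m\}$ for real $t\ge0$. Note that $b_tb_{t'}\le b_{t+t'}$. Since $\int\Psi_t\le C$ and $\Psi_t\le2\cdot2^{td}$, Bernstein's inequality gives a constant $C_2\ge2$ such that

$$
\mathbb P\big(\Psi_t*\hat\nu^{(i)}(x)>C_2b_t\big)\le n^{-7},\qquad\mathbb P\big(\Psi_t*\hat\nu_n(X_l)>C_2b_t\big)\le n^{-7}\tag{4.6}
$$

for each fixed $t,i,x,l$. When $\bar m=1$, both events are empty. In the second bound, the point $X_l$ itself contributes $\Psi_t(0)/n\le2b_t$.

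Let $\mathcal E$ be the event $\|\hat p-S_{t_0}p\|_{C^\beta}\le2^{-t_0(\alpha-\beta)}$. Note that $\alpha>1\ge\beta$. If $t_0$ is large, then on $\mathcal E$ we have $v=1/\hat p$ and $D_{t_0}[\nu]=v(\hat p-S_{t_0}p)$. So there is a constant $C_1$, independent of $t_0$, such that for all $t\ge t_0$,

$$
|D_t[\mu]|\le C_1\Psi_t*\mu\ \text{ always},\qquad\|D_t[\nu]\|_{C^\beta}\le C_12^{-t(\alpha-\beta)}\ \text{ on }\mathcal E.\tag{4.7}
$$

Let $\zeta=\min\{1/4,(\alpha-\beta)/(2d+2)\}$. Fix $t_0$ so large that also $C_1C_2\sum_{t\ge t_0}2^{-\zeta t}\le1/2$. Summing over the length of the word gives

$$
\sum_\omega(C_1C_2)^\ell\,2^{-\zeta|\omega|}\le2.\tag{4.8}
$$

The function $\hat p$ has a bounded number of Fourier coefficients. By Hoeffding's inequality we can therefore fix $C_3$ so that $\mathbb P(\mathcal E^c)\le n^{-2}$.

Write $u_{i,t}=\Psi_t*\hat\nu^{(i)}(x)$. By (4.7),

$$
|W(x)|\le\overline W(x):=C\sum_{j=1}^Jh^24^j\sum_{|\omega|\le T_j}C_1^\ell\,u_{0,j}\prod_{i=1}^\ell u_{i,t_i}.
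$$

Suppose that $u_{i,t}\le C_2b_t$ for all $i,t\le2J$. We have $\zeta T_j\le(J-j)/2$ and $b_{j+T_j}\le2^{J-j}b_J$, so (4.8) yields

$$
\overline W(x)\le C\sum_{j=1}^Jh^24^j\,2^{\zeta T_j}b_{j+T_j}\le Ch^24^Jb_J\le\eta/2.\tag{4.9}
$$

For the last inequality, $\eta m\ge\lambda/(2G)$ implies $b_J/\eta\le C(1+2^{Jd}\lambda^{-1}\log^2n)$, and we choose $c_1$ in (4.2) small enough. The first two inequalities, with $\bar m$ replaced by $1$, show that $\overline W\le C2^{Jd}\le Cn$ always.

Let $U$ be the average, over all orderings of the training set, of the signed measure

$$
\tfrac12\big(W(X_1)-W(X_2)\big)(\delta_{X_1}-\delta_{X_2}).
$$

Without clipping, $\tilde\nu_n$ would equal $H(\hat\nu_n+U)$. By (4.6) and (4.9), clipping occurs with probability at most $n^{-6}$. When it does, it changes the selection measure by total mass at most $Cn$. Since $\|H\delta_x\|_2\le Ch^{-d/2}\le C\sqrt n$,

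$$
\mathbb E\|\tilde\nu_n-H(\hat\nu_n+U)\|_\star\le C/n.\tag{4.10}
$$

**Step 4: bias.** The groups are independent, so

$$
\mathbb E[W\mid\text{pilot}]=\sum_{j=1}^J(A_jp)\,V_j,\qquad V_j=v\sum_{|\omega|\le T_j}\prod_{i=1}^\ell D_{t_i}[\nu].
$$

We have $\sum_{t\ge t_0}D_t[\nu]=1-vp$. On $\mathcal E$, the series

$$
\frac1p=v\sum_{\ell\ge0}(1-vp)^\ell=v\sum_\omega\prod_{i=1}^\ell D_{t_i}[\nu]
$$

therefore converges absolutely in $C^\beta$, by (4.7), (4.8) and submultiplicativity of the norm. The same bounds control its tail:

$$
\|1-pV_j\|_{C^\beta}\le C2^{-(\alpha-\beta-\zeta)T_j}\le C2^{-(\alpha-\beta)(1+\frac1{2d})(J-j)}.
$$

Let $w=\mathbb EW$ and $e=pw-\sum_jA_jp$. Since $\beta\le1$, we have $\alpha-\beta\ge s-2$. Hence (4.3) and (4.5) give

$$
\|e\|_\star\le C\sum_{j=1}^Jh^22^{-j(s-2)}\,2^{-(\alpha-\beta)(1+\frac1{2d})(J-j)}+Cn\,\mathbb P(\mathcal E^c)\le Ch^22^{-J(s-2)}+C/n.
$$

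Since $\int A_jp=0$, we have $\mathbb EU=pw-p\int pw=\sum_jA_jp+e-p\int e$. Using (4.5) once more,

$$
\|H(p+\mathbb EU)-p\|_\star\le Ch^22^{-J(s-2)}+C/n.\tag{4.11}
$$

**Step 5: variance.** The function $W$ is affine in each $\hat\nu^{(i)}$ separately. Therefore $U$ is unchanged if every group is replaced by its first point. A Fourier coefficient $\widehat U(\xi)$ is thus an average over ordered $(G+1)$-tuples of distinct training indices, of which there are at least $n^{G+1}/2$. The summand is bounded in modulus by $\overline W(x_1)+\overline W(x_2)$. Here $x_1,x_2$ are the candidates, and now $u_{i,t}=\Psi_t(x-y_i)$, with $y_i$ the single point of group $i$.

Call the training set *regular* if $\Psi_t*\hat\nu_n(X_l)\le C_2b_t$ for all $l\le n$ and $t\le2J$. By (4.6), this fails with probability at most $n^{-5}$.

On a regular set, fix one index $l$ at one position of the tuple. Average $\overline W(x_1)$ over all $n^G$ ways to fill the other positions, allowing repetitions. Each term of $\overline W(x_1)$ is a product of factors $\Psi_t(x_1-y_i)$ with distinct $i$. Average first over the free $y_i$, and then over $x_1$ if it is free. Each factor contributes at most $C_2b_t$. A factor whose $y_i$ is the fixed point is handled by the average over $x_1$, because $\Psi_t$ is even. The computation (4.9) thus bounds the average by $1/2$, and the same holds for $\overline W(x_2)$.

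It follows that the tuples containing $l$ contribute at most $2(G+1)/n$ to $\widehat U(\xi)$ in modulus. Resampling the $l$th point therefore changes $\widehat U(\xi)$ by at most $4(G+1)/n$ if both training sets are regular, and by at most $Cn$ in any case. The Efron–Stein inequality gives $\operatorname{Var}\widehat U(\xi)\le Cn^{-1}\log^2n$.

The Fourier coefficients of $\hat\nu_n$ have variance at most $1/n$. The measure $V=\hat\nu_n+U-\nu-\mathbb EU$ has total mass zero, so by (4.4) and Parseval's identity,

$$
\mathbb E\|HV\|_\star\le C\sum_{j\ge1}2^{-j\beta}\big(\mathbb E\|\Delta_jHV\|_2^2\big)^{1/2}\le\frac{C\log n}{\sqrt n}\sum_{j\ge1}2^{j\gamma}e^{-h^24^{j-2}}\le\frac{Ch^{-\gamma}\log n}{\sqrt n}.
$$

Together with (4.10) and (4.11), this proves the lemma. ∎

### Proof of Theorem 2.2

Fix a $(k,\lambda)$-sampler with worst-case risk $\epsilon<\infty$. If $f$ is a real trigonometric polynomial of degree at most $M$, where $M\ge1$, then Bernstein's inequality for derivatives gives

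$$
\|f\|_{C^\alpha}\le CM^\alpha\|f\|_\infty,\qquad\Big|\int f\,d(\mu-\nu)\Big|\le CM^\beta\|f\|_\infty\,d_{\mathcal F_D}(\mu,\nu).\tag{4.12}
$$

For $\nu\in\mathcal F_R$, define the positive linear functional

$$
\kappa_\nu(\phi)=\mathbb E_\nu\sum_{i\le\tau}\frac{\phi(Z-X_i)}{p(X_i)}.
$$

On the event $\{\tau<i\}$, the whole run is determined by $X_1,\dots,X_{i-1}$ and the sampler's own randomness. Consequently, for bounded $\chi$,

$$
\mathbb E_\nu\chi(z,X_1)=0\ \text{ for all }z\quad\Longrightarrow\quad\mathbb E_\nu\sum_{i\le n}\chi(Z,X_i)=\mathbb E_\nu\sum_{i\le\tau}\chi(Z,X_i).\tag{4.13}
$$

Our test functions are

$$
\psi_N(u)=\prod_{l=1}^d\Big(\frac{\sin\pi Nu_l}{N\sin\pi u_l}\Big)^4,\qquad q(u)=\sum_{l=1}^d\sin^2\pi u_l.
$$

The polynomial $\psi_N$ has degree $2N-2$, takes values in $[0,1]$, and equals $1$ at $0$. Also $4|u|^2\le q(u)\le\pi^2|u|^2$. We will use

$$
\int\psi_N\le N^{-d},\qquad\int q\psi_N\le dN^{-d-2},\qquad1-\psi_N\le CN^2q.\tag{4.14}
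$$

The first two bounds follow from $\int_0^1\big(\frac{\sin\pi Nu}{N\sin\pi u}\big)^2du=1/N$. The third follows from Taylor's formula, since the Hessian of $\psi_N$ is bounded by $CN^2$.

**Lemma 4.2 (Near-copies are detected).** If $N^d\le n/\log n$, then for all $\nu\in\mathcal F_R$,

$$
\kappa_\nu(\psi_N)-\mathbb E_\nu\tau\int\psi_N\le C\epsilon N^{-\gamma}\sqrt{n\log n}+C/n.
$$

*Proof.* Let

$$
F(z)=\sum_{i\le n}\Big(\frac{\psi_N(z-X_i)}{p(X_i)}-\int\psi_N\Big).
$$

This function does not depend on the order of the training set. For each $z$, its summands are centered, bounded by $L$, and have variance at most $LN^{-d}$. In particular $\mathbb E\int F\,d\nu=0$. By (4.13), the left side of the claimed inequality equals $\mathbb EF(Z)=\mathbb E\int F\,d(\tilde\nu_n-\nu)$.

Since $F$ has degree at most $2N$, its sup norm is at most twice the maximum of $|F|$ on a grid of $CN^d$ points. Bernstein's inequality and a union bound give $\|F\|_\infty\le C\sqrt{nN^{-d}\log n}$ with probability at least $1-n^{-2}$. Apply (4.12) on this event, and $\|F\|_\infty\le Ln$ on its complement. ∎

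**Lemma 4.3 (Small bias determines low frequencies).** For every integer $M\ge1$ there is a prior on $\mathcal F_R$ with the following property. Let $\kappa$ and $\bar\tau$ be the prior averages of $\kappa_\nu$ and $\mathbb E_\nu\tau$. Then for every real trigonometric polynomial $\phi$ of degree at most $2M$,

$$
\Big|\kappa(\phi)-\phi(0)-(\bar\tau-1)\int\phi\Big|\le C\epsilon M^{s+d}\|\phi\|_1\log^2(2M).
$$

*Proof.* Let $g$ be the tensor product de la Vallée Poussin kernel whose Fourier coefficients equal $1$ for $\|\xi\|_\infty\le2M$. It is even, has degree at most $4M$, and satisfies $\|g\|_1\le3^d$. Let $Y$ be the uniform grid with $8M$ points per axis. Averaging over $Y$ integrates polynomials of degree less than $8M$ exactly, so

$$
\frac1{|Y|}\sum_{y\in Y}\phi(z-y)\big(g(x-y)-1\big)=\phi(z-x)-\int\phi.\tag{4.15}
$$

We also use the Marcinkiewicz inequality: $|Y|^{-1}\sum_{y\in Y}|f(x-y)|\le C\|f\|_1$ for all $x$ and all $f$ of degree at most $4M$ (Zygmund, 1959, Chapter X, applied in each variable).

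For $\theta\in(-1,1)^Y$, let $\nu_\theta$ have density

$$
p_\theta(x)=1+\frac a{|Y|}\sum_{y\in Y}\theta_y\big(g(x-y)-1\big),\qquad a=cM^{-\alpha}.
$$

Then $\|p_\theta-1\|_\infty\le Ca$. By (4.12), $\nu_\theta\in\mathcal F_R$ if $c$ is small.

Draw the $\theta_y$ independently, with density proportional to $\exp(-1/(1-t^2))$. The negative logarithmic derivative of this density is $\sigma(t)=2t/(1-t^2)^2$. The variable $u=1/(1-\theta_y^2)$ satisfies $\mathbb Ee^u<\infty$ and $|\sigma(\theta_y)|\le2u^2$. Hence $\mathbb E\max_y|\sigma(\theta_y)|\le C\log^2(2M)$.

Let $B_y(\theta)=\mathbb E_\theta\phi(Z-y)-\int\phi(z-y)p_\theta(z)\,dz$. Differentiating the likelihood and using (4.13) gives

$$
\frac{\partial B_y}{\partial\theta_y}=\frac a{|Y|}\Big\{\mathbb E_\theta\sum_{i\le\tau}\frac{\phi(Z-y)(g(X_i-y)-1)}{p_\theta(X_i)}-\int\phi(z-y)(g(z-y)-1)\,dz\Big\}.
$$

By (4.13) again, $\mathbb E_\theta\sum_{i\le\tau}1/p_\theta(X_i)=\mathbb E_\theta\tau$. Summing over $y$ with (4.15), we obtain

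$$
\sum_y\frac{\partial B_y}{\partial\theta_y}=a\Big\{\kappa_{\nu_\theta}(\phi)-\phi(0)-(\mathbb E_\theta\tau-1)\int\phi\Big\}.
$$

By integration by parts, the prior mean of the left side equals the prior mean of

$$
\sum_y\sigma(\theta_y)B_y(\theta)=\mathbb E_\theta\int f_\theta\,d(\tilde\nu_n-\nu_\theta),\qquad f_\theta=\sum_y\sigma(\theta_y)\phi(\cdot-y).
$$

The Marcinkiewicz inequality gives $\|f_\theta\|_\infty\le CM^d\|\phi\|_1\max_y|\sigma(\theta_y)|$. By (4.12), the prior mean is at most $C\epsilon M^{\beta+d}\|\phi\|_1\log^2(2M)$ in absolute value. Dividing by $a$ proves the lemma. ∎

We now prove the theorem. Let $1\le M\le N$ with $N^d\le n/\log n$, and take the prior of Lemma 4.3. Since $0\le\bar\tau-1\le\lambda$, that lemma and (4.14) give

$$
\kappa(\psi_M)\ge1-C\epsilon M^s\log^2n,\qquad\kappa(q\psi_M)\le d\lambda M^{-d-2}+C\epsilon M^{s-2}\log^2n.
$$

Pointwise,

$$
\psi_N\ge\psi_N\psi_M\ge\psi_M-CN^2q\psi_M.
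$$

Apply the positive functional $\kappa$ to this inequality, and bound $\kappa(\psi_N)$ by Lemma 4.2. Since $M^s\le N^2M^{s-2}$ and $1/n\le N^{-d}$, we get

$$
1\le C\Big\{(1+\lambda)N^{-d}+\lambda N^2M^{-d-2}+\epsilon\big(N^{-\gamma}\sqrt n+N^2M^{s-2}\big)\log^2n\Big\}.\tag{4.16}
$$

Suppose first that $\lambda\in[\lambda_-,\lambda_+]$. Take $h,\rho$ from (4.1), and set $N=\lceil B/h\rceil$ and $M=\lceil B/\rho\rceil$ for a constant $B\ge1$. The condition $N^d\le n/\log n$ holds because $h\ge n^{-1/(d+2)}$. The first two terms in braces total at most $6B^{-d}$, so we can fix $B$ such that they contribute at most $1/2$ to (4.16). By (4.1), both $N^{-\gamma}\sqrt n$ and $N^2M^{s-2}$ are at most $C/r_n(\lambda)$. Thus $\epsilon\ge c\,r_n(\lambda)/\log^2n$.

If $\lambda<\lambda_-$, then (4.16) also holds with $\lambda_-$ in place of $\lambda$, and the same argument applies.

If $\lambda>\lambda_+$, take $N=M=\lceil n^{1/(2\alpha+d)}\rceil$. Lemmas 4.2 and 4.3 give

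$$
1-M^{-d}-C\epsilon M^s\log^2n\le\kappa(\psi_M)-\bar\tau\int\psi_M\le C\epsilon M^{-\gamma}\sqrt{n\log n}+C/n.
$$

Since $M^{-\gamma}\sqrt n\le M^s$, this yields $\epsilon\ge cM^{-s}/\log^2n$, as required. ∎

### Proof of Theorem 3.1

We may assume that the sampler always reads exactly $k$ points. Let $\epsilon$ be its worst-case risk, and let $\mathbb E_0$ denote expectation under the uniform distribution $\nu_0$. For $y\in\Omega$, put

$$
p_{t,y}(x)=1-\frac td\sum_{l=1}^d\cos2\pi(x_l-y_l).
$$

There is a constant $t_*\in(0,1)$ such that these densities belong to $\mathcal F_R$ for $|t|\le t_*$. At $t=1$ we have $p_{1,y}(x)=\frac2dq(x-y)$, which vanishes at $x=y$.

Let $K$ be the tensor product Dirichlet kernel of degree $k$, and define

$$
P_y(t)=\mathbb E_0\Big[K(Z-y)\prod_{i=1}^kp_{t,y}(X_i)\Big]-\int K(z-y)\,p_{t,y}(z)\,dz.
$$

This is a polynomial in $t$ of degree at most $k$. For $|t|\le t_*$, it is the bias of $\tilde\nu_n$ on the function $K(\cdot-y)$ when the data have density $p_{t,y}$. So (4.12) gives $|P_y(t)|\le Ck^{d+\beta}\epsilon$ on that interval. Chebyshev's bound on the growth of polynomials then gives

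$$
|P_y(1)|\le(2/t_*)^k\,Ck^{d+\beta}\epsilon\le C^k\epsilon.
$$

Convolution with $K$ reproduces trigonometric polynomials of degree at most $k$. Thus the second term of $P_y(1)$ equals $p_{1,y}(y)=0$. The function $y\mapsto\prod_ip_{1,y}(X_i)$ also has degree at most $k$. Integrating $P_y(1)$ over $y$ and using $q(u)\ge4|u|^2$, we obtain

$$
\mathbb E_0\prod_{i=1}^k|Z-X_i|^2\le C^k\epsilon.
$$

By independence, we also have $\mathbb E_0\sum_{j\le k}\prod_{i\le k,\,i\ne j}|X_i-X_j|^{-1/2}\le C^k$. Apply Markov's inequality to both bounds. After enlarging $C$, with probability at least $1/2$,

$$
\prod_{i\le k}|Z-X_i|^2\le C^k\epsilon\qquad\text{and}\qquad\min_{j\le k}\prod_{i\le k,\,i\ne j}|X_i-X_j|^2\ge C^{-k}.
$$

If $X_j$ is the batch point nearest to $Z$, then $|Z-X_i|\ge|X_i-X_j|/2$ for all $i\le k$. On the event above, it follows that $|Z-X_j|^2\le C^k\epsilon$. By (4.14),

$$
\kappa_{\nu_0}(\psi_N)\ge\tfrac12-C^kN^2\epsilon.
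$$

Take $N=\lceil n^{1/(4+2\gamma)}\rceil$. Then both $N^2$ and $N^{-\gamma}\sqrt n$ are at most $Cn^{1/(2+\gamma)}$, and Lemma 4.2 gives

$$
\tfrac12\le kN^{-d}+C/n+C\big(C^k+\sqrt{\log n}\big)\,n^{1/(2+\gamma)}\,\epsilon.
$$

Since $k\le\log n$, the first two terms on the right tend to zero. This proves the theorem. ∎

### Proof of Corollary 3.1

For every $\mu\in\mu_G$, the triangle inequality and (1.1) give the oracle inequality of Liang (2017):

$$
d_{\mathcal F_D}(\tilde\mu_n,\nu)\le d_{\mathcal F_D}(\mu,\nu)+2d_{\mathcal F_D}(\tilde\nu_n,\nu).
$$

If $\mu_G$ contains all probability measures, then $\tilde\mu_n=\tilde\nu_n$ and the approximation error is zero. Hence

$$
R_n(k,k-1)\le\mathcal R_n(k)\le2R_n(k,k-1).
$$

The claims now follow from Theorems 2.1, 2.2 and 3.1. ∎

## References

Abramson, I. S. (1982). On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* 10.

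Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Canonne, C. L., Gouleakis, T. and Rubinfeld, R. (2018). Sampling correctors. *SIAM J. Comput.* 47.

Choi, E. and Hall, P. (1999). Data sharpening as a prelude to density estimation. *Biometrika* 86.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Epstein, E. L., Dwaraknath, R., Sornwanee, T., Winnicki, J. and Liu, J. W. (2025). SD-KDE: score-debiased kernel density estimation. arXiv:2504.19084.

Goodfellow, I., et al. (2014). Generative adversarial nets. *NeurIPS*.

Hall, P. and Turlach, B. A. (1999). Reducing bias in curve estimation by use of weights. *Comput. Statist. Data Anal.* 30.

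Jones, M. C., Linton, O. and Nielsen, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika* 82.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory.* Hindustan Publishing.

Liang, T. (2017). How well can generative adversarial networks learn densities: a nonparametric view. arXiv:1712.08244.

Liang, T. (2021). How well generative adversarial networks learn distributions. *J. Mach. Learn. Res.* 22.

Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M. and Póczos, B. (2018). Nonparametric density estimation under adversarial losses. *NeurIPS*.

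Sønderby, C. K., Caballero, J., Theis, L., Shi, W. and Huszár, F. (2017). Amortised MAP inference for image super-resolution. *ICLR*.

Zhang, H., Cissé, M., Dauphin, Y. N. and Lopez-Paz, D. (2018). mixup: beyond empirical risk minimization. *ICLR*.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
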